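\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{A Short Convergence Proof for\\ Approximate Inverse Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate inverse iteration converges to the isolated minimum
eigenvalue of a positive definite selfadjoint problem if the initial
Rayleigh quotient lies below the rest of the spectrum and the relative
energy norm errors of the corrections are bounded by a constant less
than one. Yserentant [arXiv:1611.04141] proved an explicit estimate for
this convergence in Hilbert space, admitting an essential spectrum. We
give a short new proof of his theorem. It consists in damping the
eigenspace component of the new iterate and applying the triangle
inequality. The same lines yield the stronger, sharp estimate of Knyazev
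and Neymeyr, whose earlier proofs determine the worst case and reduce it
to two dimensions.
\end{abstract}

\section{Introduction}

Inverse iteration with approximately solved linear equations is the
prototype of the preconditioned eigensolvers used for elliptic
differential operators. Two kinds of convergence proof for it concern us
here. The first goes back to D'yakonov and Orekhov \cite{DO} and was
carried over by Yserentant \cite{Y} to Hilbert spaces and to general
perturbations. It bounds the residual from below, bounds the decrease of
the Rayleigh quotient in terms of the residual by a scalar minimization,
and composes the two bounds. This is elementary, but misses the true
rate. The second kind leads to the sharp estimate of Knyazev and Neymeyr
\cite{KN1} by showing that the slowest convergence occurs in a two
dimensional invariant subspace. Knyazev and Neymeyr \cite{KN2} shortened
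this reduction by means of a gradient flow and posed the existence of a
textbook-level proof as an open problem. Rohwedder, Schneider, and Zeiser
\cite{RSZ} transferred their argument to operators and perturbed
iterations. The shortest earlier proof of the sharp estimate known to us,
by Argentati, Knyazev, Neymeyr, Ovtchinnikov, and Zhou \cite{AKNOZ}, is
for matrices. It finds a worst case by compactness, derives a cubic
matrix equation from the Karush--Kuhn--Tucker conditions, and ends with a
calculation in the plane.

In this note we obtain the main theorem of \cite{Y}, Theorem~3.1 there,
and the sharp estimate from one argument of less than a page. As in
\cite{Y}, the minimum eigenvalue is positive and isolated, the current
Rayleigh quotient lies below the rest of the spectrum, and the correction
has a relative error less than one in the energy norm. We show by the
triangle inequality that the eigenspace component of the new iterate can
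be multiplied by an explicit factor $\sigma<1$ without raising the
Rayleigh quotient above its old value. Written out, this is already the
convergence estimate. The residual need not be compared with the
eigenvalue error, since its norm cancels. Nothing is minimized or
differentiated, and neither compactness nor the spectral theorem is used.
The estimates themselves are due to the authors named above. What is new,
to our knowledge, is Lemma~\ref{lm2} and the proof built on it.

\section{The iteration in a Hilbert space setting}

We use the setting of \cite{Y}. The real Hilbert space $H$ has the inner
product $a(u,v)$ and the energy norm $\|u\|$. A second inner product
$(u,v)$, with norm $\|u\|_0$, defines the Rayleigh quotient
$\lambda(u)=\|u\|^2/\|u\|_0^2$. Its infimum is assumed to be an
eigenvalue $\lambda_1>0$, with the eigenspace
\[
E_1=\{u\in H \mid a(u,\chi)=\lambda_1(u,\chi)
\text{ for all } \chi\in H\}.
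\]
This closed subspace has the same orthogonal complement for both inner
products. We denote the infimum of the Rayleigh quotient on the
complement by $\lambda_2$ and assume $\lambda_1<\lambda_2<\infty$. The
projection $P$ onto $E_1$ and the projection $Q=I-P$ are thus orthogonal
for both inner products, and
\begin{equation}\label{split}
\|Px\|^2=\lambda_1\|Px\|_0^2,\qquad
\|Qx\|^2\geq\lambda_2\|Qx\|_0^2,\qquad x\in H.
\end{equation}

A step of the iteration starts from an element $u$ with $\|u\|_0=1$ and
$\lambda=\lambda(u)<\lambda_2$. The exact correction $w\in H$ is defined,
through the Riesz representation theorem, by
\begin{equation}\label{corr}
a(w,\chi)=a(u,\chi)-\lambda\,(u,\chi),\qquad \chi\in H.
\end{equation}
With a fixed constant $0\leq\eta<1$, one chooses any $v\in H$ such that
\begin{equation}\label{acc}
\|v-w\|\leq\eta\,\|w\|
\end{equation}
and passes to $u'=(u-v)/\|u-v\|_0$, with Rayleigh quotient
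$\lambda'=\lambda(u')$.

We write $z=u-w$ and $y=u-v$ for the results of the exact and the
approximate step before normalization. Equation (\ref{corr}), which for
$\chi=u$ gives $a(w,u)=0$, implies
\begin{equation}\label{exact}
a(z,\chi)=\lambda\,(u,\chi)\quad\text{for all $\chi\in H$},\qquad
\|z\|^2=\lambda+\|w\|^2.
\end{equation}
Since $\|y-z\|\leq\eta\|w\|<\|z\|$, we have $y\neq0$, and $u'$ is well
defined.

\section{Error estimates and convergence}

We begin with the known fact that the Rayleigh quotient does not exceed
$\lambda$ on the ball of radius $\|w\|$ around $z$; see
\cite[Section~4]{AKNOZ}. The identity that proves it also underlies
\cite[Lemma~3.2]{Y}.

\begin{lemma}\label{lm1}
If $\|x-z\|\leq\|w\|$, then $\|x\|^2\leq\lambda\|x\|_0^2$. In particular,
$\lambda'\leq\lambda$.
\end{lemma}

\begin{proof}
By (\ref{exact}) and $\|u\|_0=1$,
\[
\|x-z\|^2-\|w\|^2=\|x\|^2-2\lambda\,(u,x)+\lambda
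=\|x\|^2-\lambda\|x\|_0^2+\lambda\|x-u\|_0^2.
\]
This proves the first assertion, and $x=y$ gives the second.
\end{proof}

The error of $y$ takes up only the fraction $\eta$ of the radius of this
ball. We spend the rest on damping the component of $y$ in $E_1$.

\begin{lemma}\label{lm2}
Let $\sigma=\eta+(1-\eta)\lambda_1/\lambda_2$ and $R=\sigma P+Q$. Then
\begin{equation}\label{damped}
\|Ru'\|^2\leq\lambda\,\|Ru'\|_0^2.
\end{equation}
\end{lemma}

\begin{proof}
Testing (\ref{exact}) with $\chi\in E_1$ gives $\lambda_1Pz=\lambda Pu$.
Testing it with $\chi=Qz$ and using (\ref{split}) gives
$\|Qz\|^2\leq(\lambda/\lambda_2)\|Qu\|\|Qz\|$, that is,
$\lambda_2\|Qz\|\leq\lambda\|Qu\|$. With $u=z+w$, we get
\begin{equation}\label{parts}
(\lambda-\lambda_1)\|Pz\|\leq\lambda\|Pw\|,\qquad
(\lambda_2-\lambda)\|Qz\|\leq\lambda\|Qw\|.
\end{equation}
Now put $s=\eta+(1-\eta)\lambda/\lambda_2$. Then
\[
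Ry-sz=R(y-z)+\frac{1-\eta}{\lambda_2}
\big((\lambda_1-\lambda)Pz+(\lambda_2-\lambda)Qz\big).
\]
As $0<\sigma<1$, the first term on the right has energy norm at most
$\eta\|w\|$. By (\ref{parts}) and orthogonality, the second has energy
norm at most $(1-\eta)(\lambda/\lambda_2)\|w\|$. Hence
$\|Ry-sz\|\leq s\|w\|$, and Lemma~\ref{lm1} applies to $x=Ry/s$, which is
a positive multiple of $Ru'$.
\end{proof}

It remains to write out (\ref{damped}). The second assertion of the
following theorem is \cite[Theorem~3.1]{Y}.

\begin{theorem}\label{thm1}
Under the assumptions of Section~2, which include $\lambda<\lambda_2$ and
{\rm(\ref{acc})} with $\eta<1$,
\begin{equation}\label{main}
\lambda-\lambda'\,\geq\,(1-\sigma^2)\,
\frac{\lambda_2-\lambda'}{\lambda_2-\lambda_1}\,(\lambda-\lambda_1).
\end{equation}
In particular, $\lambda'-\lambda_1\leq q(\lambda)(\lambda-\lambda_1)$
with the function
\begin{equation}\label{q}
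q(\lambda)=1-\frac{(1-\eta^2)\,\lambda\,(\lambda_2-\lambda)^2}
{\lambda_2^2\,\lambda+(1-\eta^2)(\lambda_2-\lambda)^2(\lambda-\lambda_1)},
\end{equation}
which increases strictly on $\lambda_1\leq\lambda\leq\lambda_2$.
\end{theorem}

\begin{proof}
With $p=\|Pu'\|_0^2$, the inequality (\ref{damped}) reads
\[
\lambda'-(1-\sigma^2)\lambda_1p\,\leq\,\lambda-(1-\sigma^2)\lambda p.
\]
By (\ref{split}), $\lambda'\geq\lambda_1p+\lambda_2(1-p)$, or
$p\geq(\lambda_2-\lambda')/(\lambda_2-\lambda_1)$. This proves
(\ref{main}).

Since $1-\sigma=(1-\eta)(\lambda_2-\lambda_1)/\lambda_2$,
$1+\sigma\geq1+\eta$, and $\lambda'\leq\lambda$, the factor in front of
$\lambda-\lambda_1$ in (\ref{main}) is at least
$(1-\eta^2)(\lambda_2-\lambda)/\lambda_2$. This number is at least
$1-q(\lambda)$, because
\[
\frac{1}{1-q(\lambda)}=\frac{1}{1-\eta^2}
\Big(\frac{\lambda_2}{\lambda_2-\lambda}\Big)^{2}
+\Big(1-\frac{\lambda_1}{\lambda}\Big).
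\]
The same formula shows that $q$ increases strictly to $q(\lambda_2)=1$.
\end{proof}

The proof is now complete, and the rest of this note comments on it and
draws consequences. The bounds for $\|Qz\|$ in terms of $\|Qu\|$ and for
$p$ are standard and occur also in \cite{Y}. The idea of exploiting the
room between the new iterate and the old level set of the Rayleigh
quotient is present in \cite[Theorem~2.6]{KN2}, where this room is
crossed along a gradient flow. Here the linear map $R$ replaces both the
flow and the analysis of the worst case.

Although we have used only the simplest inequalities, the rate is the
optimal one. In view of the identity
\[
(\lambda-\lambda')(\lambda_2-\lambda_1)
=(\lambda-\lambda_1)(\lambda_2-\lambda')
-(\lambda'-\lambda_1)(\lambda_2-\lambda),
\]
the estimate (\ref{main}) is another way of writing
\begin{equation}\label{sharp}
\frac{\lambda'-\lambda_1}{\lambda_2-\lambda'}\,\leq\,
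\sigma^2\,\frac{\lambda-\lambda_1}{\lambda_2-\lambda},\qquad
\sigma=1-(1-\eta)\,\frac{\lambda_2-\lambda_1}{\lambda_2}.
\end{equation}
This is the estimate of Knyazev and Neymeyr, who showed that no smaller
factor depending only on $\eta$, $\lambda_1$, and $\lambda_2$ is possible
\cite{KN1,KN2}.

If the step is repeated from a normed $u_0$ with
$\lambda(u_0)<\lambda_2$, the iterates therefore satisfy
$\lambda(u_k)-\lambda_1=O(\sigma^{2k})$. As in \cite{Y}, their own
convergence follows by summing the increments. By (\ref{exact}),
$\|z\|^2=\lambda\,(u,z)\leq\lambda\lambda_1^{-1/2}\|z\|$ and hence
$\|w\|^2\leq(\lambda/\lambda_1)(\lambda-\lambda_1)$. Moreover,
$u'-u=(1-\|y\|_0)u'-v$, so that
\[
\|u'-u\|\leq\|v\|_0\|u'\|+\|v\|
\leq\big(1+(\lambda_2/\lambda_1)^{1/2}\big)(1+\eta)\|w\|.
\]
Thus $\|u_{k+1}-u_k\|=O(\sigma^k)$, and the $u_k$ converge at this rate
in the energy norm. Their limit is normed and has the Rayleigh quotient
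$\lambda_1$. By (\ref{split}), it lies in $E_1$.

Finally, the argument applies to other gaps in the spectrum as well. In
the last theorem, $\lambda_1$ and $\lambda_2$ stand for the ends of such
a gap.

\begin{theorem}\label{thm2}
Let $P$ and $Q=I-P$ be any projections that are orthogonal for both inner
products, and let $0<\lambda_1<\lambda_2$ be any numbers such that
\[
\|Px\|^2\leq\lambda_1\|Px\|_0^2,\qquad
\|Qx\|^2\geq\lambda_2\|Qx\|_0^2,\qquad x\in H.
\]
If $\lambda_1\leq\lambda<\lambda_2$, the step defined by
{\rm(\ref{corr})} and {\rm(\ref{acc})} satisfies $\lambda'\leq\lambda$
and {\rm(\ref{sharp})}.
\end{theorem}

\begin{proof}
That $P$ projects onto an eigenspace was used twice. The first use was
for the left inequality in (\ref{parts}). Testing (\ref{exact}) with
$\chi=Pu$ now gives $\lambda\|Pu\|^2\leq\lambda_1a(Pz,Pu)$ and thus
$\lambda\|Pu\|\leq\lambda_1\|Pz\|$. As $\|Pu\|\geq\|Pz\|-\|Pw\|$, that
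inequality remains true, and with it Lemma~\ref{lm2}. The second use was
in writing out (\ref{damped}), which now reads
\[
\lambda-\lambda'\geq(1-\sigma^2)f(\lambda),\qquad
f(t)=t\,\|Pu'\|_0^2-\|Pu'\|^2.
\]
The affine function $f$ satisfies $f(\lambda_1)\geq0$ by the assumption
on $P$ and $f(\lambda_2)\geq\lambda_2-\lambda'$ by that on $Q$. Linear
interpolation between these two points gives (\ref{main}) and hence
(\ref{sharp}).
\end{proof}

For a pair of symmetric positive definite matrices and the gap between
two consecutive eigenvalues, this is the bound of
\cite[Theorem~2.1]{AKNOZ}, stated there in terms of the reciprocal
eigenvalues.

\end{document}
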